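# The Power of Random Ratio Classes in Preemptive Single Machine Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jobs arrive over time at a single machine, reveal their processing times and weights on arrival, and may be preempted. The objective is the total weighted completion time. We give a randomized on-line algorithm that is $6/5$–competitive against an oblivious adversary. This improves on the ratio $4/3$ of Schulz and Skutella and on the ratio $1.2259$ reported by Jamalabadi and Schwiegelshohn for a deterministic rule. The algorithm groups the ratios of weight to processing time into geometric classes with a random base and a random offset, and it preempts a job only in favor of a higher class. The guarantee holds relative to the time-indexed relaxation of Dyer and Wolsey. Together with a family of examples, this narrows the interval for the worst-case gap of that relaxation from $[8/7,\,4/3]$ to $[1.1456,\,1.2]$.

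KEY WORDS: scheduling theory; on-line algorithm; randomized algorithm; competitive analysis; LP relaxation; mean busy time

## 1 Introduction

This paper is concerned with the on-line version of $1|\,r_j,pmtn\,|\sum w_jC_j$. Each job $j\in J=\{1,\dots,n\}$ has an integral release date $r_j\geqslant0$, an integral processing time $p_j>0$, and a weight $w_j\geqslant0$. A single machine works on at most one job at a time, and it may interrupt a job and resume it later at no cost. An on-line algorithm learns of job $j$ and its data only at time $r_j$. The cost of a schedule is $\sum_jw_jC_j$, where $C_j$ is the time at which job $j$ is finished. Even off-line, minimizing this cost is strongly NP-hard [10], although there is a polynomial-time approximation scheme [1].

A randomized on-line algorithm is *$c$–competitive* if, on every instance, its expected cost is at most $c$ times the off-line optimum. The instance is fixed before the random choices are made; that is, the adversary is oblivious. A relaxation is a *$c$–relaxation* if the optimum never exceeds $c$ times the value of the relaxation.

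Our main result is a $6/5$–competitive randomized algorithm. It draws two random numbers at the outset and then needs $O(n\log n)$ steps. We compare its cost with the time-indexed relaxation of Dyer and Wolsey [3], which is therefore a $6/5$–relaxation. We also show that this relaxation is no better than a $1.1456$–relaxation. Schulz and Skutella [12] had proved the bounds $4/3$ and $8/7$ and asked for the true value.

The result rests on three ideas. First, we partition the ratios $w_j/p_j$ into classes and forbid preemption within a class, so that each class contains at most one partially processed job. Second, we choose the distribution of the classes so that, in expectation, the delay caused by refusing preemptions cancels against another term of the cost. Third, we split the relaxation into two parts, one of which is the optimum without release dates. Comparing the remaining loss with this part is a problem in which time no longer appears, and we solve it with a potential function.

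Several of our tools have a history. The description of the relaxation by mean busy times, and its decomposition according to the ratios $w_j/p_j$, go back to Goemans [5]; see also [6, 7]. Randomly shifted geometric partitions were applied to the time axis by Chakrabarti et al. [2], and more recently to processing times, e.g., by Li [11]. Shielding a started job from jobs of slightly higher priority is known in real-time scheduling as a preemption threshold [15]. For the present problem, Sitters [13] restricts preemptions by a rule based on the remaining processing time.

The first competitive ratio below $2$ for our problem was $1.47$, obtained by Goemans, Wein and Williamson [7] with random $\alpha$–points. Schulz and Skutella [12] lowered it to $4/3$, and their paper is our point of departure. Sitters [13] gave a deterministic $1.57$–competitive algorithm. In a preprint, Jamalabadi and Schwiegelshohn [9] report that the deterministic weighted shortest remaining processing time rule has competitive ratio $1.2259$, and that this is tight for the rule. We are not aware of a smaller explicit ratio in the literature, with or without randomization. The schemes of Günther, Maurer, Megow and Wiese [8] come arbitrarily close to the best possible ratio, but they have not yielded a numerical value for it. The known lower bounds are $1.1038$ for deterministic algorithms [9] and $1.038$ for randomized ones [4].

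Section 2 introduces class schedules and states the algorithm and the main theorem. Section 3 contains the analysis and the results on the relaxation. Section 4 discusses derandomization and open questions.

## 2 Scheduling by Ratio Classes

Jobs of weight zero can be run whenever there is nothing else to do, and they affect neither the cost nor the relaxation. We therefore assume that all weights are positive. We call $\rho_j:=w_j/p_j$ the *ratio* of job $j$ and number the jobs so that $\rho_1\geqslant\dots\geqslant\rho_n$, breaking ties in order of arrival. A job is *pending* if it is released and unfinished. A *$\theta$–job* is a job of ratio at least $\theta$.

Let $P$ be the schedule that always processes the pending job of smallest index. We write $\rho(t)$ for the ratio of the job that $P$ processes at time $t$, with $\rho(t)=0$ if $P$ is idle. The schedule $P$ is only $2$–competitive [12], because it interrupts an almost finished job for the sake of an arbitrarily small gain in ratio. The following rule is more reluctant to preempt.

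Partition $(0,\infty)$ into intervals $[L,U)$, called *classes*, and assign each job to the class that contains its ratio. At any time, the *class schedule* considers the highest class with a pending job. If a pending job of this class has already been started, that job is processed. Otherwise, the pending job of smallest index is started. Thus every class has at most one job that is started but unfinished.

We repeatedly use the following fact: all schedules that work on a given set of jobs whenever one of them is pending work on this set at the same times. For a class $[L,U)$, both $P$ and the class schedule treat the $L$–jobs in this way, and also the $U$–jobs. Hence, at time $t$, the class schedule processes

$$
\text{a }U\text{–job iff }\rho(t)\geqslant U,\qquad\text{a job of class }[L,U)\text{ iff }L\leqslant\rho(t)<U. \tag{1}
$$

The next lemma allows us to vary the upper end of a class without changing starting times.

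**Lemma 2.1.** *Let $0<L\leqslant\rho_j$. Job $j$ has the same starting time $S_j(L)$ in all class schedules in which its class has lower end $L$.*

*Proof.* Let $\Sigma$ be a class schedule in which $j$ has class $[L,U)$. Let $K$ be the set of jobs in this class and $H$ the set of $U$–jobs. Let $\Sigma'$ be the schedule of $K\cup H$ obtained by treating these jobs as a single class. As $\Sigma'$ depends only on $L$, it suffices to show that the jobs of $K$ start at the same times in $\Sigma$ and $\Sigma'$.

In either schedule, a job of $K$ starts at time $t$ if and only if

(a) some job of $K$ is released by time $t$ and was not started before $t$, and

(b) no job of $H$ and no previously started job of $K$ is pending at time $t$.

The job that starts is the one of smallest index among those in (a).

Suppose that the first $i\geqslant0$ starts in $K$ agree in both schedules. Consider $H$ together with these $i$ jobs, and regard the latter as released at their starting times. Until the next start in $K$, each schedule works on this set whenever one of its jobs is pending. Its total remaining work is therefore the same in both schedules. So (a) and (b) next hold at the same time in both, and the next start agrees as well. □

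We use geometric classes in which both the base and the offset are random.

**Algorithm 1**

1) With probability $\frac15\ln6$, set $R:=6$. Distribute the remaining probability over $1<R<6$ with density $\frac65R^{-2}\ln R$.
2) Draw $\xi$ uniformly from $[0,1)$, independently of $R$.
3) Construct the class schedule for the classes $[R^{i+\xi},R^{i+1+\xi})$, $i\in\mathbb Z$.

Step 1 defines a probability distribution because $\frac65\int_1^6R^{-2}\ln R\,dR=1-\frac15\ln6$.

The algorithm works on-line, since the class of a job is known on arrival. We keep the pending jobs that have not been started in a priority queue and the started ones on a stack. After each release or completion, the first job of the queue moves to the stack if the stack is empty or its top job has a lower class. The machine always processes the top job of the stack. This takes $O(n\log n)$ steps, where the random draws and the computation of a class index count as unit operations.

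The following theorem is our main result.

**Theorem 2.2.** *Algorithm 1 is $6/5$–competitive for $1|\,r_j,pmtn\,|\sum w_jC_j$ against an oblivious adversary. More precisely, its expected cost is at most $6/5$ times the value of the relaxation $(ILP)$ of Section 3.1.*

An example explains the choice of the distribution. A job with $p_j=w_j=1$ has run during $[0,a]$, $a<1$, when jobs of total length $x$ and ratio $\theta\in(1,6)$ arrive. Compared with the relaxation, preempting loses $ax$, and not preempting loses $(1-a)(\theta-1)x$. The ratios $1$ and $\theta$ share a class with probability $G=\frac15(6/\theta-1)$, so the expected loss is

$$\tfrac15\,a(\theta-1)x+G\cdot(\theta-1)x .$$

The first term is one fifth of a quantity that the relaxation pays as well. The second term does not depend on $a$. Lemma 3.4 below shows that such a separation is possible for every instance.

## 3 Analysis of the Algorithm

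The proof of Theorem 2.2 has four parts. We first split the value of the relaxation into two terms. We then bound the loss of a fixed class and take the expectation over the classes. Finally, we bound the part of the expected loss that does not depend on time.

### 3.1 The Relaxation and Its Two Parts

The relaxation of Dyer and Wolsey [3] has a variable $y_{jt}\in\{0,1\}$ for every job $j$ and every integer $t$ with $r_j\leqslant t<\max_kr_k+\sum_kp_k$. The variable indicates that $j$ is processed between $t$ and $t+1$.

$$
(ILP)\qquad\min\ \sum_jw_j\Big(\frac{p_j}2+\frac1{p_j}\sum_ty_{jt}\big(t+\tfrac12\big)\Big)\quad\text{s.t.}\quad\sum_ty_{jt}=p_j\ \ \forall j,\qquad\sum_jy_{jt}\leqslant1\ \ \forall t .
$$

The *mean busy time* $M_j$ of job $j$ in a schedule is the average of the times at which $j$ is processed. The objective function of $(ILP)$ is thus $\sum_jw_j(M_j+p_j/2)$. If $V_j(t)$ is the amount of work on $j$ not yet done at time $t$, then $p_jM_j=\int_0^\infty V_j(t)\,dt$. Hence, for every $K\subseteq J$,

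$$
\sum_{j\in K}w_jM_j=\int_0^\infty\!\!\int_0^\infty\sum_{j\in K:\,\rho_j\geqslant\theta}V_j(t)\;dt\,d\theta . \tag{2}
$$

Let $M_j^P$ be the mean busy time of $j$ in $P$, and set $Z:=\sum_jw_j(M_j^P+p_j/2)$. Part (i) of the next lemma is due to Goemans [5].

**Lemma 3.1.** (i) *$Z$ is the optimal value of $(ILP)$ and a lower bound on the cost of every schedule.*

(ii) *$Z=Z_0+Z_1$, where*

$$
Z_0:=\sum_kp_k\sum_{j\geqslant k}w_j\qquad\text{and}\qquad Z_1:=\int_0^\infty\!\!\int_0^t\big(\rho(t)-\rho(s)\big)^+ds\,dt .
$$

*Proof.* (i) The schedule $P$ works on a $\theta$–job whenever one is pending. For $K=J$, it therefore minimizes the integrand of (2) for all $\theta$ and $t$. It switches jobs only at integral times, so it is feasible for $(ILP)$. Finally, $C_j\geqslant M_j+p_j/2$ in every schedule.

(ii) We have $\sum_jw_jM_j^P=\int_0^\infty\int_0^t\rho(t)\,ds\,dt$. Write $\rho(t)=(\rho(t)-\rho(s))^++\min\{\rho(s),\rho(t)\}$. The first summand integrates to $Z_1$, and the second to $\sum_{j>k}w_jp_k+\frac12\sum_kw_kp_k$. Adding $\frac12\sum_kw_kp_k$ gives the claim. □

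By Smith's rule [14], $Z_0$ is the optimal cost when all release dates are zero.

### 3.2 The Loss of a Single Class

Fix $L>0$ and write $S_j=S_j(L)$. For a job $j$ and a number $\theta$ with $L\leqslant\rho_j<\theta$, define

$$
q_j(\theta,t):=\Big(p_j-\big|\{s\in[S_j,t]:\rho(s)<\theta\}\big|\Big)^+\quad\text{for }t\geqslant S_j ,
$$

and $q_j(\theta,t):=0$ for $t<S_j$. Here $|\cdot|$ denotes length. The function $q_j$ is nonincreasing in $\theta$.

Suppose that $[L,\theta)$ is a class. From its start to its completion, job $j$ runs exactly when no $\theta$–job runs. By Lemma 2.1 and (1), $q_j(\theta,t)$ is then the remaining processing time of $j$ at time $t\geqslant S_j$. In particular, for all $\theta$ and $t$,

$$
q_j(\theta,t)>0\quad\text{for at most one job }j\text{ with }L\leqslant\rho_j<\theta . \tag{3}
$$

We also set

$$
A_j(\theta):=\int_{\{t:\,\rho(t)\geqslant\theta\}}q_j(\theta,t)\,dt,\qquad B_j(\theta):=\big|\{t:\rho(t)\geqslant\theta,\ q_j(\theta,t)>0\}\big| .
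$$

During the times with $\rho(t)<\theta$, the function $q_j(\theta,\cdot)$ falls from $p_j$ to $0$ at unit rate. Therefore

$$
\int_0^\infty q_j(\theta,t)\,dt=\tfrac12p_j^2+A_j(\theta). \tag{4}
$$

Now consider a class schedule $\Sigma$ with a class $[L,U)$, and let $K$ be the set of jobs in this class. Every $j\in K$ completes at time $C_j=S_j+p_j+B_j(U)$. The *loss*

$$\Delta(L,U):=\sum_{j\in K}w_j\big(C_j-M_j^P-p_j/2\big)$$

thus does not depend on the other classes. The cost of $\Sigma$ is $Z$ plus the sum of the losses of its classes.

**Lemma 3.2.** *For $0<L<U$,*

$$
\Delta(L,U)\leqslant\sum_{j\in K}\Big(w_jB_j(U)-U\cdot A_j(U)+\int_{\rho_j}^UA_j(\theta)\,d\theta\Big).
$$

*Proof.* Let $M_j$ be the mean busy time of $j\in K$ in $\Sigma$. By (4), $M_j=S_j+p_j/2+A_j(U)/p_j$, and so

$$
w_j\big(C_j-M_j-p_j/2\big)=w_jB_j(U)-\rho_jA_j(U). \tag{5}
$$

It remains to compare the mean busy times in $\Sigma$ and $P$. Let $D_\theta(t)$ be the work that $P$ has done on the $\theta$–jobs of $K$ by time $t$, minus the corresponding amount for $\Sigma$. By (1), $D_\theta$ vanishes unless $L<\theta<U$. For such $\theta$, (1) also shows that $D_\theta$ is unchanged if we count all $\theta$–jobs instead of those in $K$. We claim that

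$$
D_\theta(t)\leqslant\sum_{j\in K:\,\rho_j<\theta}\big(q_j(\theta,t)-q_j(U,t)\big). \tag{6}
$$

All terms on the right are nonnegative. If no $\theta$–job is pending in $\Sigma$ at time $t$, then $D_\theta(t)\leqslant0$ and (6) holds. Otherwise, let $t_0\leqslant t$ be minimal such that $\Sigma$ has a pending $\theta$–job throughout $[t_0,t]$. All $\theta$–jobs released before $t_0$ are finished in $\Sigma$ by time $t_0$, so $D_\theta(t_0)\leqslant0$. If $\Sigma$ processes only $\theta$–jobs during $[t_0,t]$, then again $D_\theta(t)\leqslant0$.

In the remaining case, $\Sigma$ processes a job $j$ with $\rho_j<\theta$ during $[t_0,t]$. In this interval no job of a class below $[L,U)$ runs, and no job of ratio below $\theta$ starts. Hence $j$ is the unique job of $K$ that was started before $t_0$ and is unfinished at $t_0$. Throughout $[S_j,t]$, the schedule $\Sigma$ therefore processes either $j$ or a $\theta$–job. In this interval it spends $p_j-q_j(U,t)$ time units away from the $\theta$–jobs, while $P$ is away from them exactly when $\rho(s)<\theta$. Moreover, $D_\theta(S_j)\leqslant0$, because no $\theta$–job is pending when $j$ starts. Consequently,

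$$
D_\theta(t)\leqslant p_j-q_j(U,t)-\big|\{s\in[S_j,t]:\rho(s)<\theta\}\big|\leqslant q_j(\theta,t)-q_j(U,t),
$$

which proves (6).

From (2), (4) and (6) we obtain

$$
\sum_{j\in K}w_j(M_j-M_j^P)=\int_L^U\!\!\int_0^\infty D_\theta(t)\,dt\,d\theta\leqslant\sum_{j\in K}\int_{\rho_j}^U\big(A_j(\theta)-A_j(U)\big)\,d\theta .
$$

Adding (5) for all $j\in K$ completes the proof. □

### 3.3 Averaging over the Classes

For $L>0$, let $\mu_L$ be the measure on $(L,6L]$ that has density $U^{-2}$ and, in addition, an atom of mass $1/(6L)$ at $U=6L$. Its essential property is

$$
\mu_L\big((\theta,6L]\big)=1/\theta\qquad\text{for }L\leqslant\theta<6L. \tag{7}
$$

**Lemma 3.3.** *The expected cost of Algorithm 1 equals*

$$
Z+\frac65\int_0^\infty\!\!\int\Delta(L,U)\,d\mu_L(U)\,dL .
$$

*Proof.* For $U\leqslant6L$, the loss $\Delta(L,U)$ is bounded, and it vanishes unless $\rho_n/6<L\leqslant\rho_1$. We may thus interchange integrations freely. For fixed $R$, the substitution $L=R^{i+\xi}$ shows that the expected sum of the losses is $\int_0^\infty\Delta(L,RL)\frac{dL}{L\ln R}$. Taking the expectation over $R$ gives

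$$
\frac65\int_0^\infty\Big(\int_1^6\Delta(L,RL)\,\frac{dR}{R^2}+\frac{\Delta(L,6L)}6\Big)\frac{dL}L .
$$

Now substitute $U=RL$. □

Let $\hat w(L,U)$ be the largest weight of a job with ratio in $[L,U)$, or $0$ if there is no such job. For $\theta>0$, define

$$
N(\theta):=6\iint_{\theta/6<L<U<\theta}\hat w(L,U)\,\frac{dL\,dU}{U^2}.
$$

This function does not depend on the release dates.

**Lemma 3.4.** *The expected cost of Algorithm 1 is at most $Z+\frac15Z_1+\frac15\sum_kp_kN(\rho_k)$.*

*Proof.* Fix $L$ and integrate the bound of Lemma 3.2 with respect to $\mu_L$. A job $j$ with $L\leqslant\rho_j<6L$ contributes for $U\in(\rho_j,6L]$. By (7) and the definition of $\mu_L$,

$$
\int_{(\rho_j,6L]}\int_{\rho_j}^UA_j(\theta)\,d\theta\,d\mu_L(U)=\int_{\rho_j}^{6L}\frac{A_j(\theta)}\theta\,d\theta=\int_{(\rho_j,6L]}U\cdot A_j(U)\,d\mu_L(U)-A_j(6L).
$$

So the terms involving $A_j$ cancel, except for $-A_j(6L)$. Writing $A_j$ and $B_j$ as integrals over time, we get $\int\Delta(L,U)\,d\mu_L(U)\leqslant\int_0^\infty e_L(t)\,dt$, where

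$$
e_L(t):=\sum_{j:\,L\leqslant\rho_j<6L}\Big(w_j\,\mu_L\big(\{U:\rho_j<U\leqslant\rho(t),\ q_j(U,t)>0\}\big)-\mathbf 1_{\{\rho(t)\geqslant6L\}}\,q_j(6L,t)\Big).
$$

Clearly $e_L(t)=0$ if $L\geqslant\rho(t)$. We fix $t$ with $\rho(t)>0$ and distinguish two further ranges of $L$.

If $\rho(t)/6<L<\rho(t)$, neither the atom nor the last term is present, and (3) yields

$$e_L(t)\leqslant\int_L^{\rho(t)}\hat w(L,U)\,\frac{dU}{U^2}.$$

The integral of the right-hand side over this range of $L$ is $N(\rho(t))/6$.

If $L\leqslant\rho(t)/6$, a job with $S_j>t$ contributes nothing. By (7), a job with $S_j\leqslant t$ contributes at most $w_j/\rho_j-q_j(6L,t)=p_j-q_j(6L,t)$. This is the work done on $j$ by time $t$ when $[L,6L)$ is a class. Hence, by (1),

$$e_L(t)\leqslant\big|\{s\in[0,t]:L\leqslant\rho(s)<6L\}\big| .$$

A time $s$ is counted here only if $\rho(s)/6<L\leqslant\rho(t)/6$. The integral over this range of $L$ is therefore at most $\frac16\int_0^t(\rho(t)-\rho(s))^+ds$.

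Altogether,

$$
\frac65\int_0^\infty e_L(t)\,dL\leqslant\frac15N(\rho(t))+\frac15\int_0^t\big(\rho(t)-\rho(s)\big)^+ds .
$$

We integrate over all $t$ with $\rho(t)>0$ and apply Lemma 3.3. □

### 3.4 An Inequality without Release Dates

It remains to show that $\sum_kp_kN(\rho_k)\leqslant Z_0$. We first exploit the fact that only the heaviest job of a class counts in $N$. Let $\tau:=\sqrt{3.35}$ and, for $k=0,\dots,n$,

$$
Q_k:=\sum_{j>k}w_j^2,\qquad W_k:=\sum_{j>k}w_j\sqrt{\rho_j}.
$$

**Lemma 3.5.** *For every job $k$,*

$$
N(\rho_k)\leqslant\sum_{j>k}w_j-0.9\,\frac{W_k}{\sqrt{\rho_k}}+\tau\sqrt{Q_k}.
$$

*Proof.* Only the jobs in $I:=\{j:\rho_k/6<\rho_j<\rho_k\}$ affect $N(\rho_k)$, and all of them have index greater than $k$. For $\omega\geqslant0$, let $x_1\leqslant\dots\leqslant x_\ell$ be the numbers $\rho_j/\rho_k$ of the jobs $j\in I$ with $w_j>\omega$, and let $x_0:=1/6$.

The measure $6\,dL\,dU/U^2$ is invariant under scaling. An interval $[L,U)$ with $1/6<L<U<1$ contains one of $x_1,\dots,x_\ell$ if and only if $x_{i-1}<L\leqslant x_i<U$ for some $i$, and this $i$ is unique. The pairs $(L,U)$ belonging to index $i$ have measure $6(1-x_{i-1}/x_i)(1-x_i)$. Since $\hat w(L,U)$ is the length of the set of $\omega\geqslant0$ for which $[L,U)$ contains the ratio of a job heavier than $\omega$, we obtain

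$$
N(\rho_k)-\sum_{j\in I}w_j\Big(1-0.9\sqrt{\rho_j/\rho_k}\Big)=\int_0^\infty F(\omega)\,d\omega, \tag{8}
$$

where

$$
F(\omega):=\sum_{i=1}^\ell\Big(6\Big(1-\frac{x_{i-1}}{x_i}\Big)(1-x_i)-1+0.9\sqrt{x_i}\Big).
$$

We claim that

$$
F\leqslant1.69\ \text{ if }\ell=1,\qquad F\leqslant2.29\ \text{ if }\ell=2,\qquad F\leqslant2.65\ \text{ if }\ell\geqslant3. \tag{9}
$$

For $\ell=1$, the inequality $\sqrt x\leqslant\frac13+\frac34x$ gives

$$
F=6-\frac1{x_1}-6x_1+0.9\sqrt{x_1}\leqslant6.3-\frac1{x_1}-5.325\,x_1\leqslant6.3-2\sqrt{5.325}<1.69 .
$$

For $\ell=2$, we have $F=11-1/x_1-6x_1/x_2-6x_2+0.9(\sqrt{x_1}+\sqrt{x_2})$. We use $\sqrt{x_1}\leqslant\frac12(x_1/x_2+x_2)$ and $\sqrt{x_2}\leqslant\frac38+\frac23x_2$, and then the inequality of arithmetic and geometric means:

$$
F\leqslant11.3375-\Big(\frac1{x_1}+5.55\,\frac{x_1}{x_2}+4.95\,x_2\Big)\leqslant11.3375-3\sqrt[3]{27.4725}<2.29 .
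$$

For $\ell\geqslant3$, let $h(z):=z-3.3-3.3\ln(z/3.3)$. Applying $\ln u\leqslant u-1$ to $u=zr/3.3$ shows that

$$
z(1-r)\leqslant h(z)+3.3\ln(1/r)\qquad\text{for all }z,r>0. \tag{10}
$$

Furthermore,

$$
h(6-2x)\leqslant1-0.9\sqrt x\qquad\text{for }0\leqslant x\leqslant1. \tag{11}
$$

Indeed, the left-hand side is convex, and its values at $x=0$, $0.45$, $1$ are less than $0.73$, $0.365$, $0.07$, respectively. It thus lies below $0.775-0.9x$ on $[0,0.45]$ and below $0.64-0.5625x$ on $[0.45,1]$. These two lines are the tangents of the convex function $1-0.9\sqrt x$ at $0.25$ and $0.64$, so (11) follows.

With $r=x_{i-1}/x_i$, we have $6(1-r)(1-x_i)=(6-2x_i)(1-r)-4(x_i-x_{i-1})$. By (10) and (11), the $i$th summand of $F$ is at most $3.3\ln(x_i/x_{i-1})-4(x_i-x_{i-1})$. These bounds telescope, and the result is largest for $x_\ell=0.825$:

$$
F\leqslant3.3\ln(6x_\ell)-4x_\ell+\tfrac23\leqslant3.3\ln4.95-3.3+\tfrac23<2.65 .
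$$

This proves (9).

Let $w'\geqslant w''\geqslant w'''$ be the three largest weights in $I$, padded with zeros if necessary. By (9) and the Cauchy–Schwarz inequality,

$$
\int_0^\infty F(\omega)\,d\omega\leqslant1.69\,w'+0.6\,w''+0.36\,w'''\leqslant\tau\sqrt{Q_k},
$$

since $1.69^2+0.6^2+0.36^2=3.3457$. Finally, $1-0.9\sqrt{\rho_j/\rho_k}>0$ for all $j>k$. Extending the sum in (8) from $I$ to all $j>k$ therefore cannot increase the left-hand side. □

The terms $\tau\sqrt{Q_k}$ are paid for by a potential. Set $a_n:=0$ and $a_k:=Q_k/W_k$ for $k<n$. Then $a_k$ is a weighted mean of the numbers $p_j\sqrt{\rho_j}$, $j>k$. Job $k$ contributes $w_kp_k=(p_k\sqrt{\rho_k})^2$ to $Z_0$. Roughly speaking, a job above the mean uses this contribution to raise the potential $\frac78a^2$, and a job below the mean draws on the potential.

**Lemma 3.6.** *For every job $k$,*

$$
p_k\Big(\tau\sqrt{Q_k}-0.9\,\frac{W_k}{\sqrt{\rho_k}}-w_k\Big)\leqslant\tfrac78\big(a_k^2-a_{k-1}^2\big).
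$$

*Proof.* Let $a:=a_k$, $v:=W_k/\rho_k$, and $y:=p_k\sqrt{\rho_k}$, so that $Q_k=\rho_kav$. The left-hand side equals $y(\tau\sqrt{av}-0.9v-y)$, and $a_{k-1}=(av+y^2)/(v+y)$. Both sides are homogeneous of degree two in $(a,v,y)$, so we may assume that $v+y=1$. Then

$$
a^2-a_{k-1}^2=y(a-y)\big((1+v)a+y^2\big)=y\big((1+v)a^2-2yva-y^3\big),
$$

and we have to show that

$$
\tau\sqrt{av}\leqslant1-0.1v+\tfrac78\big((1+v)a^2-2yva-y^3\big).
$$

Because $4\cdot\frac58\cdot1.34=\tau^2$, we have $\tau\sqrt{av}\leqslant\frac58(1+v)a+1.34\,v/(1+v)$. It is thus enough that the following quadratic polynomial in $a$ is nonnegative:

$$
\tfrac78(1+v)\,a^2-\Big(\tfrac74yv+\tfrac58(1+v)\Big)a+\Big(1-0.1v-\tfrac78y^3-\frac{1.34\,v}{1+v}\Big).
$$

With $y=1-v$, the negative of its discriminant is

$$
2.1875\,v^3-3.803125\,v^2+1.61625\,v+0.046875 .
$$

For $0\leqslant v\leqslant1$, this is at least $v\,(2.1875\,v^2-3.81\,v+1.66)$. The last factor is positive, since $3.81^2=14.5161<14.525=4\cdot2.1875\cdot1.66$. □

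*Proof of Theorem 2.2.* Lemmas 3.5 and 3.6 give

$$
\sum_kp_kN(\rho_k)\leqslant\sum_k\Big(p_k\sum_{j\geqslant k}w_j+\tfrac78\big(a_k^2-a_{k-1}^2\big)\Big)=Z_0-\tfrac78a_0^2\leqslant Z_0 .
$$

By Lemma 3.4, the expected cost of Algorithm 1 is at most $Z+\frac15(Z_1+Z_0)$. By Lemma 3.1, this equals $\frac65Z$, and $Z$ is at most the optimum. □

### 3.5 Further Results

Theorem 2.2 bounds the gap of $(ILP)$ from above. For the lower bound, we take the construction of [12], one long job and a batch of short ones, and choose its parameters differently.

**Theorem 3.7.** *For $1|\,r_j,pmtn\,|\sum w_jC_j$, the supremum of the ratio between the optimum and the value of $(ILP)$ is at most $6/5$ and at least $4907/4283>1.1456$.*

*Proof.* Some outcome of Algorithm 1 costs no more than the expectation, which gives the upper bound.

For the lower bound, let $m\in\mathbb N$. A long job with processing time $14m$ and weight $42m$ is released at time $0$. At time $8m$, there arrive $13m$ jobs with processing time $1$ and weight $7$.

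It is optimal to process the long job until time $8m$, as no other job is available. From then on all jobs are released, and each has weight $7$ per unit of remaining processing time. By Smith's rule, every order is then optimal, so $P$ is an optimal schedule.

In $P$, the short jobs contribute $(2639m^2+91m)/2$ both to the cost and to $Z$. The long job runs during $[0,8m]$ and $[21m,27m]$. It contributes $1134m^2$ to the cost and $822m^2$ to $Z$. The ratio is therefore $(4907m+91)/(4283m+91)$, which tends to $4907/4283$. □

## 4 Concluding Remarks

Off-line, Algorithm 1 can be derandomized. The jobs of a class form a block of consecutive indices, and their completion times depend only on this block. The costs of all $O(n^2)$ blocks can be computed in $O(n^3\log n)$ time, and a shortest path computation then finds the best class schedule. Its cost is at most $\frac65Z$. This procedure needs the whole instance, and we do not know whether a deterministic on-line algorithm can achieve the ratio $6/5$.

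The $\alpha$–point algorithm of [12] has two properties that we do not retain. It uses only the order of the ratios, whereas Algorithm 1 uses their values. Its guarantee also holds for each job separately, whereas ours concerns the weighted sum. It would be interesting to reach $6/5$ with either property.

We do not claim that our analysis of Algorithm 1 is tight. Lemma 3.4 charges every class for its heaviest job, regardless of which job is actually in progress, and the constants in Section 3.4 leave a little room. By Theorem 3.7, however, no comparison with $(ILP)$ can yield a ratio below $1.1456$. The exact gap of the relaxation remains open, as does the best competitive ratio of a randomized algorithm.
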